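# A SHORT PROOF OF STRONG CONVERGENCE OF A HYBRID ITERATIVE METHOD FOR A GENERAL SYSTEM OF VARIATIONAL INEQUALITIES IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of Imnang's strong convergence theorem in a real Hilbert space. The theorem concerns an anchored iteration for a common solution, assumed to exist, of a general system of variational inequalities with inverse-strongly monotone mappings, a monotone mixed equilibrium problem, and a fixed point problem for finitely many nonexpansive mappings. One elementary lemma on convex combinations controls all stages of an iteration at once, and convergence follows by a single subsequence argument. No preliminary proof of boundedness or asymptotic regularity is needed, and no lemma of Suzuki or Maingé type is used. We keep the original conditions on the step sizes and outer weights, and the bounds on the resolvent parameters and on the weights of the nonexpansive mappings. The conditions on successive differences of parameters and the coercivity assumption are removed.

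**AMS Subject Classification:** 47H09, 47H10, 47J25, 49J40.

**Key Words:** nonexpansive mapping, general system of variational inequalities, mixed equilibrium problem, Halpern iteration, S-mapping

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. We call a mapping $T$ *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ on its domain, and write $\mathrm{Fix}(T)$ for its set of fixed points. Given $\alpha>0$, we call $A$ *$\alpha$-inverse-strongly monotone* if, on its domain,
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2 .$$

For $A,B:C\to H$ and $\lambda,\mu>0$, the general system of variational inequalities (GSVI) of Ceng, Wang and Yao [5] asks for $(x^*,y^*)\in C\times C$ with
$$\begin{cases}\langle\lambda Ay^*+x^*-y^*,\,x-x^*\rangle\ge0, & \forall x\in C,\\ \langle\mu Bx^*+y^*-x^*,\,x-y^*\rangle\ge0, & \forall x\in C.\end{cases}\tag{1.1}$$
The case $A=B$ is due to Verma [19]. In [5], an iteration anchored in the manner of Halpern [9] was used to solve (1.1) together with one fixed point problem. Saejung and Wongchan [16] later gave a short proof of that result.

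For $F:C\times C\to\mathbb R$ and a proper function $\varphi:C\to\mathbb R\cup\{+\infty\}$, the mixed equilibrium problem of Ceng and Yao [6] asks for $x\in C$ with
$$\varphi(x)\le F(x,y)+\varphi(y),\qquad\forall y\in C.\tag{1.2}$$
Its solution set is denoted by $MEP(F,\varphi)$.

Imnang [11, Theorem 3.2] proved strong convergence of a method that treats (1.1), (1.2) and finitely many nonexpansive mappings together, by means of the S-mappings of Kangtunyakarn and Suantai [12]. His proof compares consecutive iterations, applies Suzuki's lemma [18], and estimates the residuals one after another. It then identifies weak cluster points through limits of S-mappings.

The shortest alternative that we can assemble from the literature uses a general theorem on Halpern's iteration, such as that of Aoyama, Kimura and Kohsaka [1, Theorem 4.1] or Khatibzadeh and Mohebbi [13, Theorem 2.3]. Their proofs first establish boundedness, and then use the lemma of Maingé [14] or of Saejung and Yotkaew [17] to handle the non-monotone distance to the solution. To apply either theorem, one must still show that the composite mappings form a strongly quasi-nonexpansive sequence and satisfy a demiclosedness condition.

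In this paper we shorten both parts of that route.

- The equilibrium step, the GSVI step and the layers of the S-mapping are all convex combinations of one form, once the last layer is merged with the relaxation step. Lemma 3.1 treats them together, so no theory of S-mappings is needed.
- The decrease supplied by that lemma is kept in the recursion for the distance to the solution. If the desired contraction estimate failed infinitely often, there would be a solution closer to the anchor than the nearest one. This replaces the boundedness step and the lemmas on real sequences.

Several ingredients are not new. Expanding the anchor step by the identity (2.1) below follows [13, (2.4)]. Weighing a decrease term against the anchor weight along a subsequence is a known device; see [10] and [2, Lemma 3.1] for related scalar lemmas. Stage-by-stage estimates for products and nested averages of mappings appear in [4, 7, 20]. Our contribution is the common treatment of all stages and the resulting direct proof. Apart from basic Hilbert space theory, the main theorem uses one outside result, Fan's intersection lemma, and only to show that the iterates and their claimed limit are well defined.

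## 2. Preliminaries

The material in this section is standard (see [3]), and we include the short proofs. We write $\rightharpoonup$ for weak convergence and $\mathrm{co}$ for the convex hull. For $q,e,p\in H$ and $\gamma\in[0,1]$,
$$\|\gamma q+(1-\gamma)e-p\|^2=\gamma\|q-p\|^2+(1-\gamma)\|e-p\|^2-\gamma(1-\gamma)\|q-e\|^2.\tag{2.1}$$

The metric projection $P_C$ is $1$-inverse-strongly monotone, and $z=P_Cx$ if and only if $z\in C$ and $\langle x-z,y-z\rangle\le0$ for all $y\in C$. Hence (1.1) says exactly that $y^*=P_C(x^*-\mu Bx^*)$ and $x^*=P_C(y^*-\lambda Ay^*)$. As in [5], put
$$G=P_C(I-\lambda A)P_C(I-\mu B),\qquad GSVI(C,A,B)=\mathrm{Fix}(G).$$
Each $x^*\in\mathrm{Fix}(G)$ thus gives the solution $(x^*,P_C(x^*-\mu Bx^*))$ of (1.1).

If $M$ is $\alpha$-inverse-strongly monotone, then expanding the square gives
$$\|(x-y)-2\alpha(Mx-My)\|^2\le\|x-y\|^2,\tag{2.2}$$
that is, $I-2\alpha M$ is nonexpansive.

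**Lemma 2.1.** *Let $R:C\to H$ be nonexpansive.*

(a) *$\mathrm{Fix}(R)$ is closed and convex.*

(b) *If $w_k\in C$, $w_k\rightharpoonup z$ and $w_k-Rw_k\to0$, then $z\in\mathrm{Fix}(R)$.*

*Proof.* (a) We have $\mathrm{Fix}(R)=\bigcap_{x\in C}\{z\in C:\|Rx-z\|\le\|x-z\|\}$; for the inclusion $\supset$, take $x=z$. Each inequality is affine in $z$ after squaring.

(b) The point $z$ lies in $C$, and $\|w_k-Rz\|\le\|w_k-z\|+\|w_k-Rw_k\|$. Since $\{w_k\}$ is bounded,
$$\|z-Rz\|^2=\lim_{k\to\infty}\big(\|w_k-Rz\|^2-\|w_k-z\|^2\big)\le0.\qquad\square$$

**Lemma 2.2.** *Let $A,B:C\to H$ be $\alpha$- and $\beta$-inverse-strongly monotone, respectively, and let $0<\lambda<2\alpha$, $0<\mu<2\beta$. Then $G=\gamma R+(1-\gamma)I$ for some $\gamma\in(0,1)$ and some nonexpansive $R:C\to H$. In particular, $\mathrm{Fix}(G)=\mathrm{Fix}(R)$.*

*Proof.* Call a mapping *averaged* if it has this form. By (2.2), the mappings $I-2\alpha A$, $I-2\beta B$ and $2P_C-I$ are nonexpansive, so the four factors of $G$ are averaged. A composition of averaged mappings is averaged. Indeed, if $V_i=\kappa_iI+(1-\kappa_i)R_i$ for $i=1,2$, then
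$$V_1V_2-\kappa_1\kappa_2I=\kappa_1(1-\kappa_2)R_2+(1-\kappa_1)R_1V_2$$
has Lipschitz constant at most $1-\kappa_1\kappa_2$. $\square$

We impose the following conditions on the bifunction:

(A1) $F(x,x)=0$ for $x\in C$;

(A2) $F(x,y)+F(y,x)\le0$ for $x,y\in C$;

(A3) $F(\cdot,y)$ is weakly upper semicontinuous for $y\in C$;

(A4) $F(x,\cdot)$ is convex for $x\in C$.

*Fan's lemma* [8, Lemma 1] is the following statement. Let $D$ be a nonempty subset of a Hausdorff topological vector space, and let $K_y$, $y\in D$, be closed sets, at least one of them compact. If $\mathrm{co}\,E\subset\bigcup_{y\in E}K_y$ for every finite $E\subset D$, then $\bigcap_{y\in D}K_y\ne\emptyset$.

The next lemma is a variant of the resolvent lemma in [6, 15], with solvability of (1.2) in place of coercivity.

**Lemma 2.3.** *Let $F$ satisfy (A1)–(A4), let $\varphi$ be proper, convex and lower semicontinuous, and let $MEP(F,\varphi)\ne\emptyset$. For $r>0$ and $x\in H$ there is exactly one $u=J_rx\in C$ such that*
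$$\varphi(u)\le F(u,y)+\varphi(y)+\tfrac1r\langle y-u,u-x\rangle,\qquad\forall y\in C.\tag{2.3}$$
*Moreover, $2J_r-I$ is nonexpansive and $\mathrm{Fix}(J_r)=MEP(F,\varphi)$.*

*Proof.* Let $D=\{y\in C:\varphi(y)<\infty\}$, and denote the right side of (2.3) by $g(u,y)$. For $y\in D$ put
$$K_y=\{u\in C:\varphi(u)\le g(u,y)\}.$$
This set is weakly closed, since $\varphi$ is weakly lower semicontinuous and $g(\cdot,y)$ is weakly upper semicontinuous. If $E\subset D$ is finite and $u\in\mathrm{co}\,E$, then (A1) and convexity give $\varphi(u)=g(u,u)\le\max_{y\in E}g(u,y)$. Hence $u\in\bigcup_{y\in E}K_y$.

If $y\in MEP(F,\varphi)$, then $y\in D$, and (A2) gives $F(u,y)+\varphi(y)\le\varphi(u)$ for all $u\in C$. So every $u\in K_y$ satisfies $\langle y-u,u-x\rangle\ge0$, and this $K_y$ is bounded, hence weakly compact. By Fan's lemma in the weak topology, the sets $K_y$ have a common point. It satisfies (2.3), which is trivial for $y\notin D$.

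Let $u,u'$ solve (2.3) for $x,x'$, respectively. Both lie in $D$. Test each inequality at the other solution, add, and use (A2) to get
$$\|u-u'\|^2\le\langle u-u',x-x'\rangle .$$
This gives uniqueness and, by (2.2), nonexpansiveness of $2J_r-I$. Finally, (2.3) with $u=x$ is (1.2). $\square$

Let $T_1,\dots,T_N:C\to C$ be given, together with numbers $\alpha_1^{n,j},\alpha_2^{n,j},\alpha_3^{n,j}\in[0,1]$ of sum $1$ for $n\ge1$ and $1\le j\le N$. The S-mapping of [12] is $S_n=U_{n,N}$, where
$$U_{n,0}=I,\qquad U_{n,j}=\alpha_1^{n,j}T_jU_{n,j-1}+\alpha_2^{n,j}U_{n,j-1}+\alpha_3^{n,j}I.\tag{2.4}$$
We use nothing about $S_n$ beyond this definition.

## 3. Main Results

The following lemma says that a chain of convex combinations either approaches $p$ by a definite amount or stays close to its starting point.

**Lemma 3.1.** *Let $\delta>0$ and $p,z_0\in H$. For $j=1,\dots,m$ let $z_j=\gamma_jq_j+(1-\gamma_j)e_j$, where*
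$$\delta\le\gamma_j\le1-\delta,\qquad\|q_j-p\|\le\|z_{j-1}-p\|,\qquad e_j\in\mathrm{co}\{z_0,\dots,z_{j-1}\}.$$
*Put $\rho=\max_j\|q_j-e_j\|$. Then*

(a) $\|z_m-p\|^2\le\|z_0-p\|^2-\delta^{m+1}\rho^2$;

(b) *all the points $z_j$ and $q_j$ lie within $m\rho$ of $z_0$.*

*Proof.* (a) Put $d_j=\|z_0-p\|^2-\|z_j-p\|^2$, so that $d_0=0$. If $d_0,\dots,d_{j-1}\ge0$, then $\|e_j-p\|\le\|z_0-p\|$, and (2.1) gives
$$d_j\ge\delta\,d_{j-1}+\delta^2\|q_j-e_j\|^2\ge0.$$
By induction this holds for every $j$. Hence $d_m\ge\delta^{m-j+2}\|q_j-e_j\|^2$ for every $j$, and (a) follows.

(b) If $z_0,\dots,z_{j-1}$ lie within $(j-1)\rho$ of $z_0$, then so does $e_j$. Both $q_j$ and $z_j$ lie within $\rho$ of $e_j$, so induction applies. $\square$

**Theorem 3.2.** *Let $F$ satisfy (A1)–(A4), and let $\varphi:C\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. Let $A,B:C\to H$ be $\alpha$- and $\beta$-inverse-strongly monotone, respectively, and let $\lambda\in(0,2\alpha)$, $\mu\in(0,2\beta)$. Let $T_1,\dots,T_N:C\to C$ be nonexpansive, let $S_n$ be given by (2.4), and assume that*
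$$\Omega=\bigcap_{i=1}^N\mathrm{Fix}(T_i)\cap GSVI(C,A,B)\cap MEP(F,\varphi)\ne\emptyset .$$
*Suppose that $a_n\ge0$, $r_n>0$, and*

(C1) $a_n\to0$ *and* $\sum_na_n=\infty$;

(C2) $0<\liminf_nb_n\le\limsup_nb_n<1$;

(C3) $\liminf_nr_n>0$;

(S) *there is $\eta>0$ such that, for all $n$, $\alpha_1^{n,N}\ge\eta$ and $\eta\le\alpha_1^{n,j}\le1-\eta$ for $j<N$.*

*Given $v,x_1\in H$, define $u_n,y_n\in C$ and $x_{n+1}$ by*
$$\begin{cases}F(u_n,y)+\varphi(y)-\varphi(u_n)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,\\ y_n=P_C(u_n-\mu Bu_n),\\ x_{n+1}=a_nv+b_nx_n+(1-a_n-b_n)S_nP_C(y_n-\lambda Ay_n).\end{cases}\tag{3.1}$$
*Then $x_n\to\bar x=P_\Omega v$ strongly, and $(\bar x,P_C(\bar x-\mu B\bar x))$ solves (1.1).*

*Proof.* By Lemma 2.3, $u_n=J_{r_n}x_n$ is well defined. Write $G=\gamma R+(1-\gamma)I$ as in Lemma 2.2. The set $\Omega$ is closed and convex by Lemma 2.1(a), applied to $T_i$, $R$ and $J_1|_C$. Put $p=P_\Omega v$ and $s_n=\|x_n-p\|^2$. Since $p\in\mathrm{Fix}(G)$, it suffices to prove that $s_n\to0$.

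By (C1) and (C2), after discarding finitely many indices, $a_n<1$ and the numbers $c_n=1-b_n/(1-a_n)$ lie in a compact subinterval of $(0,1)$. With $t_n=Gu_n$, the last line of (3.1) reads
$$x_{n+1}=a_nv+(1-a_n)h_n,\qquad h_n=c_nS_nt_n+(1-c_n)x_n .$$

*One iteration.* Fix $n$ and put
$$z_0=x_n,\qquad z_1=u_n,\qquad z_{j+2}=U_{n,j}t_n\ \ (0\le j<N),\qquad z_{N+2}=h_n.$$
Then
$$\begin{aligned}
z_1&=\tfrac12(2J_{r_n}-I)z_0+\big[\tfrac12z_0\big],\\
z_2&=\gamma Rz_1+\big[(1-\gamma)z_1\big],\\
z_{j+2}&=\alpha_1^{n,j}T_jz_{j+1}+\big[\alpha_2^{n,j}z_{j+1}+\alpha_3^{n,j}z_2\big]\qquad(1\le j<N),\\
z_{N+2}&=c_n\alpha_1^{n,N}T_Nz_{N+1}+\big[c_n\alpha_2^{n,N}z_{N+1}+c_n\alpha_3^{n,N}z_2+(1-c_n)z_0\big].
\end{aligned}$$
Each line is a convex combination. Its first term applies to the preceding point a nonexpansive mapping that fixes $p$, and its bracket contains only earlier points. By (S), the first coefficients all lie in an interval $[\delta,1-\delta]$ with $\delta>0$ independent of $n$.

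Lemma 3.1 therefore gives $\rho_n\ge0$ such that, with $\kappa=\delta^{N+3}$, we have $\|h_n-p\|^2\le s_n-\kappa\rho_n^2$, and the points
$$h_n,\qquad u_n,\qquad Ru_n,\qquad U_{n,j-1}t_n,\qquad T_jU_{n,j-1}t_n\qquad(1\le j\le N)\tag{3.2}$$
lie within $(N+2)\rho_n$ of $x_n$. Applying (2.1) to $x_{n+1}$, we obtain
$$s_{n+1}\le(1-a_n)s_n+a_n\|v-p\|^2-(1-a_n)\big(\kappa\rho_n^2+a_n\|v-h_n\|^2\big).\tag{3.3}$$

*Convergence.* Fix $\varepsilon>0$. We claim that
$$s_{n+1}\le(1-a_n)s_n+a_n\varepsilon\qquad\text{for all large }n.\tag{3.4}$$
Otherwise, (3.3) shows that infinitely many $n$ satisfy
$$\kappa\rho_n^2+a_n\|v-h_n\|^2<\frac{a_n}{1-a_n}\big(\|v-p\|^2-\varepsilon\big).$$
These indices have $a_n>0$. Along them, $\rho_n\to0$ and $\limsup\|v-h_n\|^2\le\|v-p\|^2-\varepsilon$. Passing to a further subsequence, we get
$$h_n\rightharpoonup z,\qquad\|v-z\|<\|v-p\|.$$

Along this subsequence, $x_n$ and all the points (3.2) converge weakly to $z$, and their mutual distances tend to $0$. Lemma 2.1(b) gives $z\in\mathrm{Fix}(R)=GSVI(C,A,B)$ and $z\in\mathrm{Fix}(T_j)$ for every $j$. By (C3), the inner product term in (3.1) tends to $0$. Hence, by (A3), for every $y\in C$,
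$$\varphi(z)\le\liminf\varphi(u_n)\le\limsup F(u_n,y)+\varphi(y)\le F(z,y)+\varphi(y).$$
Thus $z$ is a point of $\Omega$ closer to $v$ than $p$. This contradiction proves (3.4).

If (3.4) holds for $n\ge n_0$, then
$$s_{n+1}-\varepsilon\le(s_{n_0}-\varepsilon)\prod_{k=n_0}^n(1-a_k),$$
and the product tends to $0$ because $\sum_ka_k=\infty$. So $\limsup_ns_n\le\varepsilon$ for every $\varepsilon>0$. $\square$

Theorem 3.2 contains [11, Theorem 3.2]. The bounds imposed there on $\alpha_1^{n,j}$ give (S) with $\eta=\min\{\eta_1,1-\theta_1,\eta_N\}$. The condition $a_n\ge0$ is tacit there, since $a_n$ serves as a convex weight from the first estimate on. The following hypotheses of [11] are not needed:

- lower semicontinuity of $F(x,\cdot)$;
- coercivity or boundedness of $C$, called (B1) and (B2) there;
- the condition $|r_{n+1}-r_n|\to0$;
- the conditions on successive differences of the weights $\alpha_i^{n,j}$, called (C4) there;
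- the separate upper bound on $\alpha_2^{n,j}$ and $\alpha_3^{n,j}$;
- the requirement $v,x_1\in C$.

We also recover the theorem of Ceng, Wang and Yao.

**Corollary 3.3.** ([5, Theorem 3.1]) *Let $A,B,\lambda,\mu$ be as in Theorem 3.2, and let $S:C\to C$ be nonexpansive with $\Omega=\mathrm{Fix}(S)\cap GSVI(C,A,B)\ne\emptyset$. Let $a_n,b_n\ge0$ satisfy $a_n+b_n\le1$, (C1) and (C2). For $v,x_1\in C$, the sequence*
$$x_{n+1}=a_nv+b_nx_n+(1-a_n-b_n)SGx_n$$
*converges strongly to $P_\Omega v$.*

*Proof.* Take $N=1$, $T_1=S$, $\alpha_1^{n,1}=1$, $F=0$, $\varphi=0$ and $r_n=1$. By induction, $x_n\in C$ and $u_n=P_Cx_n=x_n$. $\square$

## 4. Applications

The three applications in [11] now hold under the reduced hypotheses. In this section, $F$, $\varphi$, $T_i$, $S_n$, $a_n$, $b_n$ and $r_n$ satisfy the assumptions of Theorem 3.2, the points $v,x_1\in H$ are arbitrary, and $u_n=J_{r_n}x_n$.

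A mapping $T:C\to C$ is *$k$-strictly pseudocontractive*, where $0\le k<1$, if for all $x,y\in C$,
$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2 .$$

**Theorem 4.1.** *Let $T,V:C\to C$ be $k$- and $l$-strictly pseudocontractive, respectively, and let $\lambda\in(0,1-k)$, $\mu\in(0,1-l)$. Assume that*
$$\Omega=\bigcap_{i=1}^N\mathrm{Fix}(T_i)\cap GSVI(C,I-T,I-V)\cap MEP(F,\varphi)\ne\emptyset.$$
*If $y_n=(1-\mu)u_n+\mu Vu_n$ and*
$$x_{n+1}=a_nv+b_nx_n+(1-a_n-b_n)S_n\big((1-\lambda)y_n+\lambda Ty_n\big),$$
*then $x_n\to\bar x=P_\Omega v$ strongly, and $(\bar x,(1-\mu)\bar x+\mu V\bar x)$ solves (1.1) with $A=I-T$ and $B=I-V$.*

*Proof.* Substituting $T=I-A$ in the defining inequality and expanding shows that $A$ is $\frac{1-k}2$-inverse-strongly monotone. Likewise, $B$ is $\frac{1-l}2$-inverse-strongly monotone. Since $\lambda,\mu<1$, both $I-\lambda A$ and $I-\mu B$ map $C$ into $C$, so the projections in (3.1) may be omitted. Apply Theorem 3.2. $\square$

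**Theorem 4.2.** *Let $C=H$, let $A:H\to H$ be $\alpha$-inverse-strongly monotone, and let $\lambda\in(0,2\alpha)$. Assume that*
$$\Omega=\bigcap_{i=1}^N\mathrm{Fix}(T_i)\cap A^{-1}0\cap MEP(F,\varphi)\ne\emptyset.$$
*If $y_n=u_n-\lambda Au_n$ and*
$$x_{n+1}=a_nv+b_nx_n+(1-a_n-b_n)S_n(y_n-\lambda Ay_n),$$
*then $x_n\to P_\Omega v$ strongly.*

*Proof.* Take $B=A$ and $\mu=\lambda$ in Theorem 3.2. It remains to check that $\mathrm{Fix}(G)=A^{-1}0$, and the inclusion $\supset$ is clear. If $Gx=x$ and $y=x-\lambda Ax$, then $Ay=-Ax$, so
$$2\lambda\|Ax\|^2=\langle Ax-Ay,x-y\rangle\ge4\alpha\|Ax\|^2 .$$
Since $\lambda<2\alpha$, we get $Ax=0$. $\square$

**Theorem 4.3.** *Let $C$, $A$ and $\lambda$ be as in Theorem 4.2. Let $B_1,\dots,B_N:H\to2^H$ be maximal monotone, and let $S_n$ be generated by $T_i=(I+\sigma_iB_i)^{-1}$ with $\sigma_i>0$. If*
$$\Omega=\bigcap_{i=1}^NB_i^{-1}0\cap A^{-1}0\cap MEP(F,\varphi)\ne\emptyset,$$
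*then the sequence of Theorem 4.2 converges strongly to $P_\Omega v$.*

*Proof.* The resolvent $T_i$ is a nonexpansive mapping defined on all of $H$, and $\mathrm{Fix}(T_i)=B_i^{-1}0$; see [3, Chapter 23]. Apply Theorem 4.2. $\square$
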